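# Price systems and optimal expected utility in a binomial market with transaction costs: a proof by delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the binomial market with proportional transaction costs and utility $z^\gamma/\gamma$, $0<\gamma<1$, Chiang, Shiu and Sheu expressed the optimal expected utility through a dual value function and determined the shape of this function. We give a short, self-contained proof of their result. The main step is to delay an optimal price system by one period and mix it with the original. This replaces their case analysis and backward induction, and gives strict monotonicity wherever the function exceeds 1.

## 1. Introduction

Price systems play the role of martingale measures when trading is costly (Kusuoka [6]). In [2], Chiang, Shiu and Sheu apply them to a binomial market where the stock $S$ is sold at $aS$ and bought at $bS$, $0<a<1<b$. For the utility $z^\gamma/\gamma$, $0<\gamma<1$, and an initial portfolio $(x_0,x_1)$ of positive liquidation value, they obtain the optimal expected utility

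$$V(x_0,x_1)=\frac1\gamma\inf_{a\le R\le b}(x_0+x_1S_0R)^\gamma\,v_T(R)^{1-\gamma}.$$

Here $v_n$ is the value of a minimization problem over $n$-period price systems. They find the set where $v_n=1$, and show that $v_n(R)$ is monotone in $R$ and in $n$. This result, Theorems 5 and 6 of [2], is our subject.

The proof in [2] first computes $v_1$ on three ranges of $R$ and carries the argument backward in time. For monotonicity in $R$, it extends the value function beyond $[a,b]$ and compares two dynamic programming operators.

We use one observation instead. Let $m$ be the mean gross return of the stock. Starting a price system one period late changes $R$ into $mR$ and does not increase its cost. The cost is strictly convex, so mixing the two systems lowers it, unless it already equals 1. I know of no earlier use of this argument, and of no proof of the result other than the one in [2].

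The formula for $V$ also needs the duality theorem [2, Theorem 2], which is deduced there from the superreplication theorem of [6]. On finite probability spaces, duality can also be obtained from Lagrange multiplier theory; see Kallsen and Muhle-Karbe [5] and Schachermayer [9]. We prove it by a single least squares projection. This device is classical: it is the usual route to Farkas' lemma and the Kuhn–Tucker conditions (see Dax [4]). We also verify that the optimal strategy stays solvent before the final date. This point is not addressed in [2]. It holds in the binomial model, but not in every finite market.

Duality for diffusion models is developed in [3]. Logarithmic utility in the binomial model with a long horizon is studied in [1]. A continuous time counterpart of Corollary 5 appears in [7].

Section 2 fixes the notation, and Section 3 proves the duality theorem. Section 4 recalls how binomial price systems are generated, which identifies our value functions with those of [2]. Section 5 proves the main result.

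## 2. Finite market and price systems

Let $\Omega$ be a finite probability space whose points have positive probability. Let $\{\mathcal F_k\}_{k=0}^T$ be a filtration such that $\mathcal F_T$ contains all subsets. The bond price is 1. The stock price $S_k>0$ is adapted, and $S_0$ is constant. For costs $\lambda_0>0$ and $0<\lambda_1<1$, put

$$a=1-\lambda_1,\qquad b=1+\lambda_0,\qquad h(z)=\max(az,bz).$$

A strategy is an adapted process $I_k$, the number of shares bought at time $k$. Starting from $x=(x_0,x_1)$, its portfolio of bonds and shares and its liquidation value are

$$X_k=x+\sum_{l=0}^k\big(-h(I_l)S_l,\ I_l\big),\qquad L_k=\min_{a\le r\le b}\big(X^0_k+rS_kX_k^1\big).$$

We assume throughout that $w_0:=\min_{a\le r\le b}(x_0+rS_0x_1)>0$. A strategy is *admissible* if $L_k\ge0$ for all $k$. For a utility function $U$, let $V(x_0,x_1)$ be the supremum of $E[U(L_T)]$ over admissible strategies.

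**Definition.** For random variables $Z,M$, write $Z_k=E[Z|\mathcal F_k]$ and $M_k=E[M|\mathcal F_k]$. Let $\mathcal K$ be the convex cone of pairs $\rho=(Z,M)$ with $Z,M>0$ and

$$aS_kZ_k\le M_k\le bS_kZ_k,\qquad k=0,\dots,T. \tag{2.1}$$

Put $R_k=M_k/(S_kZ_k)$. A *price system* is an element of $\mathcal K$ with $E[Z]=1$.

We give pairs of random variables the inner product $\langle Y,W\rangle=E[Y^0W^0+Y^1W^1]$. A *node* is a time $k$ together with an atom $B$ of $\mathcal F_k$. Each node has two *unit trades*, the purchase $1_B(-bS_k,1)$ and the sale $1_B(aS_k,-1)$.

Condition (2.1) says exactly that $\langle\rho,g\rangle\le0$ for every unit trade $g$. For any strategy, $X_T-x$ is a nonnegative combination of unit trades. Hence

$$E[ZL_T]\le\langle\rho,X_T\rangle\le\langle\rho,x\rangle,\qquad\rho\in\mathcal K, \tag{2.2}$$

where the first inequality comes from taking $r=R_T$ in the definition of $L_T$.

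## 3. Price systems and duality for expected utility

Let $U:[0,\infty)\to[-\infty,\infty)$ be continuous, concave and strictly increasing. Define

$$U^*(y)=\sup_{z\ge0}\{U(z)-zy\},\qquad \Phi(\rho)=E[U^*(Z)]+\langle\rho,x\rangle .$$

Minimizing $\Phi$ over $\mathcal K$ is the dual problem (4.1) of [2], with the factor $\xi$ absorbed in $\rho$. We recall a basic property of conjugate functions [8, Theorem 23.5]: if $U^*$ is differentiable at $y$, then the supremum is attained at $z=-U^{*\prime}(y)\ge0$.

**Theorem 1.** *Every strategy with $L_T\ge0$ satisfies $E[U(L_T)]\le\inf_{\mathcal K}\Phi$.*

*Suppose that $\hat\rho=(\hat Z,\hat M)$ minimizes $\Phi$ over $\mathcal K$, and that $U^*$ is differentiable at the values of $\hat Z$. Then some strategy $\hat I$ has $E[U(L_T)]=\Phi(\hat\rho)$ and*

(a) $X_T=(-U^{*\prime}(\hat Z),0)$;

(b) $\hat R_k=b$ *where* $\hat I_k>0$, *and* $\hat R_k=a$ *where* $\hat I_k<0$.

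*If, in addition, $S$ has an equivalent martingale measure, then $\hat I$ is admissible and $V(x_0,x_1)=\Phi(\hat\rho)$.*

*Proof.* The first assertion follows from $U(L_T)\le U^*(Z)+ZL_T$ and (2.2).

Put $Y=(-U^{*\prime}(\hat Z),0)$, so that the gradient of $\Phi$ at $\hat\rho$ is $x-Y$. Call a unit trade $g$ *fair* if $\langle\hat\rho,g\rangle=0$. The fair trades are the purchases where $\hat R_k=b$ and the sales where $\hat R_k=a$.

Let $C$ be the cone of their nonnegative combinations. A representation with the fewest terms uses linearly independent trades, since a linear relation would allow us to remove a term. So $C$ is a finite union of closed cones, and is closed.

Choose $c\in C$ to minimize the norm of $e=x+c-Y$. Comparing $c$ with $c+tg$ and with $(1\pm t)c$ for small $t>0$ gives

$$\langle e,g\rangle\ge0\ \text{ for every fair }g,\qquad \langle e,c\rangle=0 .$$

Thus $\hat\rho-te$ satisfies the constraints belonging to fair trades. The other constraints, including positivity, hold strictly at $\hat\rho$. So $\hat\rho-te\in\mathcal K$ for small $t>0$, and minimality gives

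$$0\le\frac{d}{dt}\Phi(\hat\rho-te)\Big|_{t=0}=-\langle x-Y,e\rangle=-\langle e-c,e\rangle=-\langle e,e\rangle .$$

Hence $Y=x+c$. At most one trade at each node is fair, so the coefficients of $c$ define a strategy satisfying (a) and (b). Since $\langle\hat\rho,c\rangle=0$, its expected utility is

$$E[U(Y^0)]=E[U^*(\hat Z)]+\langle\hat\rho,Y\rangle=\Phi(\hat\rho).$$

Finally, let $Q$ be an equivalent martingale measure and fix $r\in[a,b]$. A trade never increases $X^0_k+rS_kX^1_k$, so this process is a $Q$-supermartingale. It ends at $Y^0\ge0$, and is therefore nonnegative. Thus $L_k\ge0$ for all $k$. □

**Remark.** Theorem 2 of [2] asserts that $\hat I$ is an optimal admissible strategy without assuming a martingale measure. Some assumption is needed. Let $\Omega$ be one point, and take

$$(S_0,S_1,S_2)=(4,2,5),\quad a=\tfrac12,\quad b=\tfrac32,\quad x=(-\tfrac32,1),\quad U(z)=2\sqrt z .$$

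Then (2.1) reads $\frac52\le M/Z\le3$, and $\Phi=1/Z-\frac32Z+M$ has minimum 2 at $(1,\frac52)$. By (2.2), a strategy with utility 2 uses only fair trades. The only fair trade is the sale at time 2, so such a strategy has $L_1=-\frac12$.

## 4. Binomial model: generating the price systems

Let $0<d<1<u$ and $0<p<1$. From now on $S_k=S_0y_1\cdots y_k$, where the $y_i$ are independent, equal $u$ with probability $p$ and $d$ otherwise, and generate the filtration. Put

$$m=pu+(1-p)d .$$

Replacing $p$ by $(1-d)/(u-d)$ gives an equivalent martingale measure $Q$.

For $R\in[a,b]$, let $\mathcal P_n(R)$ be the set of price systems of the $n$-period model with $S_0=1$ and $R_0=R$. It contains $\frac{dQ}{dP}\cdot(1,RS_n)$, so it is not empty. Price systems for another value of $S_0$ are obtained by multiplying $M$ by $S_0$.

The next lemma is a form of [2, Theorem 3]. We use it only to match our definitions with the recursions in [2].

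**Lemma 2.** *For $n\ge1$ and $R\in[a,b]$, the elements of $\mathcal P_n(R)$ are the pairs*

$$(Z,M)=\begin{cases}\dfrac{\alpha}{p}\,(Z^u,uM^u)(y_2,\dots,y_n),& y_1=u,\\[2mm] \dfrac{1-\alpha}{1-p}\,(Z^d,dM^d)(y_2,\dots,y_n),& y_1=d,\end{cases}$$

*where $(Z^y,M^y)\in\mathcal P_{n-1}(R^y)$ for $y=u,d$, and*

$$0<\alpha<1,\qquad R^u,R^d\in[a,b],\qquad \alpha uR^u+(1-\alpha)dR^d=R. \tag{4.1}$$

*Proof.* Every positive pair with $E[Z]=1$ has the displayed form, with $\alpha=E[Z1_{\{y_1=u\}}]$ and $E[Z^u]=E[Z^d]=1$. Condition (2.1) at times $1,\dots,n$ says that the two pairs $(Z^y,M^y)$ are price systems. The equation in (4.1) says that $E[M]=R$. □

**Remark.** Substituting these pairs in the expected payoff of a derivative gives the pricing recursion of [2, Theorem 4]. The piecewise linearity stated there can also be seen directly. Allowing $Z,M\ge0$ does not change the supremum over $\mathcal P_n(R)$, because we can mix with a positive system. These pairs, for all $R\in[a,b]$ together, form a polytope. Its image under the linear map $(Z,M)\mapsto(E[M],\text{expected payoff})$ is a polygon, and the value function is the upper boundary of that polygon.

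## 5. Binomial model: optimal expected utility

Let $U(z)=z^\gamma/\gamma$ with $0<\gamma<1$. Then $U^*(y)=-y^\mu/\mu$, where $\mu=\gamma/(\gamma-1)<0$. Call $E[Z^\mu]$ the *cost* of a price system, and define

$$v_n(R)=\inf_{\mathcal P_n(R)}E[Z^\mu],\qquad a\le R\le b .$$

Then $v_0=1$, and Lemma 2 gives

$$v_n(R)=\inf_{(4.1)}\big\{p^{1-\mu}\alpha^\mu v_{n-1}(R^u)+(1-p)^{1-\mu}(1-\alpha)^\mu v_{n-1}(R^d)\big\}.$$

So $v_{T-k}$ is the function $\hat V_k$ of [2]. We shall not use the recursion again.

The price systems form a bounded set, since $E[Z]=1$ and $M\le bS_nZ$. An upper bound on the cost keeps $Z$, and hence $M\ge aS_nZ$, away from zero. So the price systems of cost at most a given number form a compact set. In particular, the infimum $v_n(R)$ is attained.

**Theorem 3** ([2, Theorem 5]). *If $w_0>0$, then*

$$V(x_0,x_1)=\frac1\gamma\min_{a\le R\le b}(x_0+x_1S_0R)^\gamma\,v_T(R)^{1-\gamma}.$$

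*The minimum is attained at $R=b$ if $m>1$ and $x_1\le0$. It is attained at $R=a$ if $m<1$ and $x_1\ge0$.*

*Proof.* For a price system $\rho$, put $w=x_0+x_1S_0R_0\ge w_0$ and $v=E[Z^\mu]$. Then

$$\min_{\xi>0}\Phi(\xi\rho)=\min_{\xi>0}\Big\{-\frac{v\,\xi^\mu}{\mu}+w\xi\Big\}=\frac1\gamma\,w^\gamma v^{1-\gamma},$$

with the minimum at $\xi=(v/w)^{1-\gamma}$. The right side is continuous in $\rho$, and an upper bound on it bounds the cost $v$. By compactness, $\Phi$ has a minimizer in $\mathcal K$, and Theorem 1 gives $V=\min\Phi$. Minimizing first over the systems with $R_0=R$ yields the formula.

By Theorem 4 below, both positive factors are nonincreasing in $R$ when $m>1$ and $x_1\le0$. Both are nondecreasing when $m<1$ and $x_1\ge0$. □

The next theorem contains [2, Theorem 6]. (The factors $S$ in the second case of that statement are misprints.)

**Theorem 4.** *For $n\ge0$ and $R\in[a,b]$, the following hold.*

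(i) $1\le v_n(R)\le v_{n+1}(R)$.

(ii) $v_n(R)=1$ *if and only if* $am^n\le R\le bm^n$.

(iii) *If $m>1$, then $v_n$ is strictly decreasing on $[a,\min(b,am^n)]$, and hence nonincreasing on $[a,b]$. If $m<1$, then $v_n$ is strictly increasing on $[\max(a,bm^n),b]$, and hence nondecreasing on $[a,b]$.*

*Proof.* (i) The function $z^\mu$ is strictly convex. By Jensen's inequality, every cost is at least 1, with equality only for $Z\equiv1$. If $(Z,M)\in\mathcal P_{n+1}(R)$, then $(Z_n,M_n)\in\mathcal P_n(R)$ and $E[Z_n^\mu]\le E[Z^\mu]$.

(ii) If $v_n(R)=1$, an optimal system has $Z\equiv1$. Taking expectations in (2.1) at time $n$ gives $am^n\le R\le bm^n$. Conversely, under this condition the pair $(1,RS_n/m^n)$ belongs to $\mathcal P_n(R)$, because its ratios $R_k=R/m^k$ lie between $R$ and $R/m^n$.

(iii) We claim that

$$v_n(R')<v_n(R)\quad\text{if } v_n(R)>1\text{ and }R'\in[a,b]\text{ lies strictly between }R\text{ and }mR. \tag{5.1}$$

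Take an optimal $(Z,M)\in\mathcal P_n(R)$ and delay it by one period:

$$\tilde Z=Z_{n-1}(y_2,\dots,y_n),\qquad \tilde M=y_1M_{n-1}(y_2,\dots,y_n).$$

The returns are independent and identically distributed. Hence $\tilde Z_0=1$, $\tilde M_0=mR$, and for $1\le k\le n$,

$$\tilde Z_k=Z_{k-1}(y_2,\dots,y_k),\qquad \tilde M_k=y_1M_{k-1}(y_2,\dots,y_k).$$

Since $S_k=y_1S_{k-1}(y_2,\dots,y_k)$, the delayed pair satisfies (2.1) for all $k\ge1$. Its cost is $E[Z_{n-1}^\mu]\le E[Z^\mu]$. Moreover $\tilde Z\ne Z$. Indeed, $v_n(R)>1$ implies that there is a first time $j\ge1$ with $Z_j\not\equiv1$, and at that time $\tilde Z_j\equiv1$.

Write $R'=(1-t)R+t\,mR$ with $0<t<1$. The mixture $(1-t)(Z,M)+t(\tilde Z,\tilde M)$ satisfies the linear constraints (2.1) for $k\ge1$, and its mean is $(1,R')$. So it belongs to $\mathcal P_n(R')$. By strict convexity,

$$v_n(R')\le E\big[((1-t)Z+t\tilde Z)^\mu\big]<(1-t)E[Z^\mu]+tE[\tilde Z^\mu]\le v_n(R).$$

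This proves (5.1).

If $m>1$, join any two points of $[a,\min(b,am^n)]$ by a finite increasing sequence whose successive ratios are less than $m$. By (ii), $v_n>1$ at each term before the last, so (5.1) applies at every step. If $m<1$, use a decreasing sequence in $[\max(a,bm^n),b]$ whose successive ratios are greater than $m$. □

**Corollary 5** ([2, Corollary 7]). *Let $w_0>0$. Suppose that either*

- $m>1$, $am^T\le b$ *and* $x_1\le0$, *or*
- $m<1$, $bm^T\ge a$ *and* $x_1\ge0$.

*Then it is optimal to close the stock position at time 0 and make no further trade.*

*Proof.* Theorem 4(ii) gives $v_T(b)=1$ in the first case and $v_T(a)=1$ in the second. In both cases Theorem 3 gives $V(x_0,x_1)=U(w_0)$. The stated strategy has $L_k=w_0$ for all $k$, so it is admissible and attains this value. □
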